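\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,stmaryrd,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tX}{\underline{\bm X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Tensor Completion from Regular Slab Samples\\ up to the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank tensor can be reconstructed from a few horizontal and frontal slabs, even when these are equispaced. The guarantee of Kanatsoulis, Fu, Sidiropoulos and Ak\c{c}akaya requires one of the two sampled sub-tensors to have a unique canonical polyadic decomposition. In this work we remove that requirement. Suppose that $p$ horizontal and $q$ frontal slabs of an $I\times J\times K$ tensor are observed, with $2\le p\le q$, and let $F^\star$ be the largest rank allowed by counting samples and unknowns. We prove that generic factors are identifiable at every rank up to $F^\star-10q^2$ whenever $p=q$ or $K\le I$. The gap does not depend on the size of the tensor. For an $I\times I\times I$ tensor and fixed $p=q$, the threshold is therefore $2qI/3+O(1)$. The earlier guarantee is at most $qI/4$, and no uniqueness theorem for a single sub-tensor can exceed $qI/2$. We also show that some assumption on the shape is needed. The proof places part of each factor on an elliptic curve and uses semistable vector bundles.
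\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{sampling} theorem relates the complexity of a signal to the number of measurements that determine it. Complexity means bandwidth in the Shannon--Nyquist theory, sparsity in compressive sensing, and rank in matrix and tensor completion. Guarantees of the last two kinds usually rely on random measurements, whereas acquisition hardware often dictates a regular pattern.

Kanatsoulis, Fu, Sidiropoulos and Ak\c{c}akaya \cite{KFSA} showed that regular patterns suffice for tensors of low canonical polyadic (CP) rank. Their basic mechanism is \emph{slab sampling}, in which complete slabs are observed in two modes. Their argument decomposes one of the two sampled sub-tensors, using the uniqueness theorem of \cite{CO}, and then finds the remaining factor from a linear system.

Stronger uniqueness theorems for complete tensors \cite{Strassen,BCO,DDL,MM,TBC} can be substituted into this argument. However, the argument has a ceiling. For an $I\times I\times I$ tensor with $q$ slabs in each of the two modes, one sub-tensor has more unknowns than entries once the rank exceeds $qI/2$. The two sub-tensors together have enough entries for rank about $2qI/3$. This raises the following question. \emph{Do regular slab samples identify a generic tensor up to the rank at which the unknowns outnumber the samples?}

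Several works treat the samples jointly. The closest are those of S{\o}rensen and De Lathauwer on coupled decompositions \cite{SDL1} and fiber sampling \cite{SDL2}. They show that coupling can give uniqueness when no individual sub-tensor has it. To our knowledge, their conditions do not approach the count when the rank is well above the dimensions. General sampling patterns are studied algebraically in \cite{AW,CMNT}, and random patterns at fixed rank in \cite{HT}. Taveira Blomenhofer and Casarotti \cite{TBC} reach the count for complete tensors up to an error of about $I+J+K$. Their method adapts to slab sampling, as we show. With a fixed number of slabs, though, an error of that size is of the same order as the rank itself.

\noindent\textbf{Contributions:} We answer the question affirmatively, up to an additive term that depends only on the number of slabs. The result covers tensors of any shape when the two numbers of slabs are equal, and any two numbers of slabs when the tensor is cubic. We also give a sharper test for finite sizes. In the rank-$1000$ example of \cite{KFSA}, it lowers the number of slabs from ten to six, which is optimal. Finally, we exhibit elongated formats in which the count overestimates the threshold by a constant factor. All results concern identifiability. We make no claim about efficient computation at these ranks.

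\section{Tensor Algebra and Geometry Preliminaries}
We write $\tX=\llbracket\bm A,\bm B,\bm C\rrbracket\in\CC^{I\times J\times K}$ when
$\tX(i,j,k)=\sum_{f=1}^F\bm A(i,f)\bm B(j,f)\bm C(k,f)$.
Two triples of factors are \emph{essentially equal} if they give the same rank-one terms up to order. The horizontal slabs are $\tX(i,:,:)$ and the frontal slabs are $\tX(:,:,k)$. A property holds for \emph{general} parameters if it holds outside a proper algebraic subset. It then holds almost surely under every absolutely continuous distribution.

The result that we improve is the following.

\begin{Theorem}[{\cite[Thm.~3]{KFSA}}]\label{thm:old}
Let $\bar F$ be $F$ rounded up to a power of two. A tensor with general factors is determined by $p$ horizontal and $q$ frontal slabs if $\min\{pJ,JK,pK,4qJ\}\ge4\bar F$ or $\min\{IJ,qJ,qI,4pJ\}\ge4\bar F$.
\end{Theorem}

To pass from a Jacobian computation to uniqueness we use a theorem of Massarenti and Mella, stated here for affine cones by means of Terracini's lemma. It was applied to tensor completion in \cite{HT}.

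\begin{Theorem}[{\cite[Thm.~1.5]{MM}}]\label{thm:MM}
Let $X$ be an irreducible closed cone that spans its ambient space. Suppose that the Gauss map $[x]\mapsto T_xX$ is generically finite, and that the tangent spaces at $F+1$ general points are linearly independent. Then a sum of $F$ general points of $X$ has no other expression as a sum of $F$ points of $X$.
\end{Theorem}

The proofs also use standard facts about vector bundles on a complex elliptic curve $\Gamma$ \cite{Atiyah,HL}. The slope of a bundle $\cE$ is its degree divided by its rank. Let $\mu_-(\cE)$ be the least slope of a nonzero quotient bundle. The bundle is \emph{semistable} if $\mu_-(\cE)$ equals its slope.
\begin{itemize}
\item[(B1)] $h^0(\cE)-h^1(\cE)=\deg\cE$ and $h^1(\cE)=h^0(\cE^\vee)$. Moreover $h^1(\cE)=0$ if $\mu_-(\cE)>0$, or if $\cE$ is a nontrivial line bundle of degree zero.
\item[(B2)] $\mu_-(\cE\otimes\cE')=\mu_-(\cE)+\mu_-(\cE')$.
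\item[(B3)] If $\cE'\subset\cE$ have the same rank, then $\mu_-(\cE)\ge\mu_-(\cE')$ and $h^1(\cE)\le h^1(\cE')$.
\item[(B4)] If $L$ is a line bundle of degree $d\ge2$, then $\cM_L=\ker(H^0(L)\otimes\cO\to L)$ is semistable of slope $-d/(d-1)$ \cite[Thm.~1.2]{Butler}.
\item[(B5)] If $L\not\cong L'$ have degrees at least two, then $H^0(L)\otimes H^0(L')\to H^0(LL')$ is onto, by the base-point-free pencil trick.
\end{itemize}
Here $LL'$ abbreviates $L\otimes L'$.

\section{Slab Sampling}
\subsection{General Strategy and Insight}
By Theorem~\ref{thm:MM}, it suffices to find one choice of factors at which the Jacobian of the samples has the largest possible rank. We let the rows of $\bm A$ and $\bm C$ that index the sampled slabs, together with some further rows, be functions of points $x_1,\dots,x_F$ on an elliptic curve. The Jacobian then becomes block triangular, as in the Horace method \cite{AH}.

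The first block describes perturbations that keep these rows on the curve. It contains most of the unknowns, so its rank must be found with almost no loss. Its left null space consists of the sections of a tensor product of two semistable bundles, and (B1)--(B2) reduce the rank computation to one inequality between slopes. An elliptic curve is suitable because it has semistable bundles of every rational slope. A rational curve has them only for integer slopes.

The second block describes perturbations that leave the curve. We split the second mode into groups, as in \cite{AOP}, and treat each group separately. This step is wasteful, but the waste corresponds to only $O(q^2)$ rank-one terms.

\subsection{Sampling Model and Main Result}
We observe any fixed set of $p$ horizontal and $q$ frontal slabs. After exchanging the first and third modes if necessary, assume
\[
2\le p\le q,\qquad u:=I-p\ge1,\qquad v:=K-q\ge1,\qquad J\ge2 .
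\]
Put
\[
N=pq+qu+pv,\qquad D=I+J+K-2 .
\]
There are $JN$ samples, and each rank-one term has $D$ degrees of freedom. We call rank $F$ \emph{identifiable} if, for general factors with $F$ columns, every triple with $F$ columns that fits the samples is essentially equal to the true one. In particular, every such triple reconstructs $\tX$.

Two refinements of the count $FD\le JN$ are needed. An unsampled frontal slab contains only $pJ$ samples, and these must determine a row of $\bm C$. Also, dimensions in excess of $F$ carry redundant information. Write $J_F=\min\{J,F\}$, $u_F=\min\{u,F\}$ and $v_F=\min\{v,F\}$. Let $F^\star$ be the largest integer $F$ such that
\begin{equation}\label{eq:count}
F\le pJ\quad\text{and}\quad F\,(J_F+u_F+v_F+p+q-2)\le J_F\,(pq+qu_F+pv_F).
\end{equation}
Thus $F^\star=\min\{pJ,\lfloor JN/D\rfloor\}$ whenever this number is at least $\max\{I,J,K\}$.

\begin{Theorem}\label{thm:main}
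Let $\tX=\llbracket\bm A,\bm B,\bm C\rrbracket$ be slab sampled as above, with factors drawn from an absolutely continuous distribution on $\CC^{(I+J+K)F}$.
\begin{itemize}
\item[(a)] If $F>F^\star$, then almost surely infinitely many essentially different triples fit the samples.
\item[(b)] Suppose that $p=q$, or $K\le I$, or $F<(p-1)J$. If
\[
F\le F^\star-10q^2,
\]
then rank $F$ is identifiable. Hence the samples determine $\tX$ almost surely.
\item[(c)] For every shape, rank $F$ is identifiable if $F\le F^\star-D$.
\end{itemize}
\end{Theorem}

Part (b) is the main result, and its proof occupies Appendices~\ref{app:ss}--\ref{app:main}. Parts (a) and (c) are proved in Appendix~\ref{app:red}. Part (c) adapts the argument of \cite{TBC} and is useful when $q$ is large. For cubic tensors, the three parts give the threshold asymptotically for every slab pattern.

\begin{Corollary}\label{cor:cube}
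If $I=J=K$, then
\[
F^\star=\min\Big\{pI,\ \Big\lfloor\frac{I\,(I(p+q)-pq)}{3I-2}\Big\rfloor\Big\},
\]
and the largest identifiable rank lies between $F^\star-\min\{10q^2,3I\}$ and $F^\star$. It equals $(1-O(I^{-1/2}))F^\star$, uniformly in $2\le p\le q<I$.
\end{Corollary}

\begin{Remark}
Part (a) concerns the factors. If the complete tensor has an essentially unique CP decomposition, the other triples in (a) give tensors different from $\tX$. In that case completion itself is impossible above $F^\star$.
\end{Remark}

\section{Finite-Size Identifiability and Insights}
The constant $10$ was chosen to cover all formats at once. For a given format, the construction can be used directly.

\begin{Prop}\label{prop:finite}
Let $p=q$, $F+1\ge\max\{I,J,K\}$ and $1\le n\le\min\{u,v\}$. Suppose that $J=\sum_iJ_i$ and $F+1=\sum_iF_i$, with integers $J_i\ge1$ and
$0\le F_i\le\min\{n,\lceil(q-\frac12)(J_i-1)\rceil\}$. If
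\[
(F+1)(J+u+v-2n+1)<J\big(q(u+v-2n+2)+n\big),
\]
then rank $F$ is identifiable.
\end{Prop}

The proof is in Appendix~\ref{app:main}. As an illustration, take the $512\times512\times513$ format of \cite[Sec.~IV]{KFSA}, and $n=8$. For $q=2$, use $85$ groups with $J_i=6$ and one with $J_i=2$. For $q=3$, use $128$ groups with $J_i=4$. Table~\ref{tab} lists the resulting ranks.

\begin{table}[h]
\centering
\caption{Rank bounds for a $512\times512\times513$ tensor.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p=q$ & Theorem~\ref{thm:old} & Count for one sub-tensor & Proposition~\ref{prop:finite} & Upper bound $F^\star$\\ \hline
2 & 256 & 512 & \textbf{680} & 682\\ \hline
3 & 256 & 768 & \textbf{1019} & 1022\\ \hline
\end{tabular}
\end{table}

At rank $1000$, the design in \cite{KFSA} uses $8+2$ slabs. Proposition~\ref{prop:finite} shows that $3+3$ suffice. Five slabs cannot identify the factors, since they contain at most $5\cdot512\cdot513<1000D$ samples.

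It is natural to ask whether the first sentence of Theorem~\ref{thm:main}(b) can be deleted. It cannot.

\begin{Prop}\label{prop:counter}
Let $p=2$, $q=6$, $J=4I$ and $K=7I$. For large $I$ we have $F^\star\ge\lfloor13I/2\rfloor$, but no rank $F>6I$ is identifiable.
\end{Prop}

The proof is in Appendix~\ref{app:red}. In this example, certain perturbations of $\bm B$ are invisible in the frontal slabs, and their effect on the horizontal slabs can be absorbed by $\bm C$.

\section{Conclusion}
For equal numbers of slabs, and for $K\le I$, the generic identifiability threshold of slab sampling is within $10q^2$ of the parameter count. In these formats the restriction to a single sub-tensor can be removed entirely. We have not determined the exact threshold inside that interval. When $p<q$, $K>I$ and $F\ge(p-1)J$, further obstructions occur, and we have not classified them. Efficient reconstruction near the threshold also remains open.

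\appendices

\section{Tangent Spaces; Proof of Theorem~\ref{thm:main}(a),(c) and Proposition~\ref{prop:counter}}\label{app:red}
Reorder the indices so that the sampled slabs come first. The samples lie in $V\otimes\CC^J$, where
\[
V=(\CC^p\otimes\CC^q)\oplus(\CC^u\otimes\CC^q)\oplus(\CC^p\otimes\CC^v).
\]
Let $X$ be the closure of the set of vectors
\begin{equation}\label{eq:param}
y\otimes b,\qquad y=(\lambda\,a\otimes c,\ \alpha\otimes c,\ a\otimes\gamma).
\end{equation}
The sampled rank-one tensors are those with $\lambda=1$. The redundant scalar $\lambda$ will be convenient later. The cone $X$ is irreducible of dimension $D$. It spans $V\otimes\CC^J$ because its coordinates are distinct monomials.

Let $T_f$ be the image of the differential of \eqref{eq:param} at the $f$-th choice of parameters. Call the format \emph{$F$-independent} if $\dim(T_1+\dots+T_F)=FD$ for general parameters. By semicontinuity of rank, one choice of parameters attaining $FD$ suffices. The vectors $(0,\dot\alpha\otimes c_f,a_f\otimes\dot\gamma)\otimes b_f$ form the \emph{outer part} of $T_f$. If $F\le pJ$, then the general outer parts are independent, because both families $(a_f\otimes b_f)_f$ and $(c_f\otimes b_f)_f$ are.

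\begin{Lemma}\label{lem:red}
(i) If the format is not $F$-independent, then for general factors infinitely many essentially different triples fit the samples.
(ii) If it is $(F+1)$-independent, then rank $F$ is identifiable.
(iii) If $F\le pJ$, then $F$-independence persists when $u$ or $v$ is increased.
\end{Lemma}
\begin{IEEEproof}
(i) The addition map on $X^F$ has general fibers of positive dimension.

(ii) Since $J\ge2$, the tangent space $T$ at a general point $y\otimes b$ contains $y'\otimes\CC^J$ only for $y'\in\CC y$. The quotient $T/(y\otimes\CC^J)$ is a nonzero space tensored with $b$. So $T$ determines $y$ and $b$ up to scale, and Theorem~\ref{thm:MM} applies. It shows that the sampled parts of the rank-one terms are unique. A rank-one tensor whose samples are nonzero is determined by them, through $x_{ijk}=x_{ij1}x_{1jk}/x_{1j1}$.

(iii) Set the new coordinates of all $\alpha_f,\gamma_f$ to zero. The new outer directions are independent and lie in the new coordinates of $V\otimes\CC^J$. The other directions lie in the old coordinates.
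\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that the format is $F$-independent. Since $v\ge1$, the vectors $a_f\otimes b_f$ are independent, so $F\le pJ$. Linear changes of coordinates put all $\alpha_f$, $\gamma_f$, $b_f$ in the first $u_F$, $v_F$, $J_F$ coordinates, respectively. The tangent spaces of this smaller format are subspaces of the $T_f$, so they are independent. Comparing dimensions gives \eqref{eq:count}. Now use Lemma~\ref{lem:red}(i).
\end{IEEEproof}

We record two consequences of \eqref{eq:count}. Increasing $u_F$ or $v_F$ by one adds $F$ to the left side and at least $pJ_F\ge F$ to the right side. Hence $F(J_F+I+K-2)\le J_FN$. Since $J_F\le\min\{F,J\}$, it follows that
\begin{equation}\label{eq:conseq}
F^\star+I+K-2\le N,\qquad F^\star D\le JN .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
We follow the stationarity argument of \cite[Lem.~3.2]{TBC}, which goes back to {\AA}dlandsvik and Nenashev. One extra step is needed because our ambient module is reducible.

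For general points, let $S_j=T_1+\dots+T_j$ and $\delta_j=\dim(T_0\cap S_j)$. This sequence is nondecreasing. Suppose that $0<\delta_j=\delta_{j+1}$ for some $j<F^\star$. Then $T_0\cap S_j$ does not change when one of the $j$ points is replaced by a new general point. Hence it does not change when all of them are replaced. So it lies in the space $P$ of vectors that belong to $S_j$ for a general choice of the $j$ points.

The space $P$ is invariant under all linear automorphisms preserving $X$. The three summands of $V\otimes\CC^J$ are non-isomorphic irreducible modules for $GL_p\times GL_q\times GL_u\times GL_v\times GL_J$, so $P$ is a sum of some of them. Adding a sampled slab to a parallel unsampled slab also preserves $X$. Therefore, if $P$ contained the first summand, it would contain all three. This is impossible, because $\dim S_j<F^\star D\le JN$.

Thus every vector of $T_0\cap S_j$ has zero first component, and so lies in the outer part of $T_0$. By symmetry, every linear relation among $T_0,\dots,T_j$ involves only outer parts. These are independent since $j+1\le pJ$, which contradicts $\delta_j>0$.

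If $F$-independence fails for some $F\le F^\star$, then $\delta_{F-1}\ge1$, and therefore $D\ge\delta_{F^\star}\ge F^\star-F+2$. So the format is $F$-independent for $F\le F^\star-D+1$. Apply Lemma~\ref{lem:red}(ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:counter}]
At $F=\lfloor13I/2\rfloor\le pJ$, the two sides of the second inequality in \eqref{eq:count} are $74.75I^2+O(I)$ and $76I^2+O(I)$. This proves the first claim.

By Theorem~\ref{thm:main}(a), it remains to consider $6I<F\le8I$. The span of the $a_f\otimes b_f$ has codimension $8I-F<J/2$ in $\CC^2\otimes\CC^J$. Hence it contains $\CC^2\otimes b$ for some $b\ne0$. Since $F>qI$, some nontrivial combination $\sum_f\tau_fy_f$ has its first two components equal to zero. Then $\sum_f\tau_fy_f\otimes b$ is a sum of vectors from the outer parts. This is a nontrivial relation among the $T_f$, because $y_f\otimes b\in T_f$ has a nonzero first component. Apply Lemma~\ref{lem:red}(i).
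\end{IEEEproof}

\section{Semistability of General Modifications}\label{app:ss}
Let $\cQ$ be a bundle on $\Gamma$. Take distinct points $x_1,\dots,x_t$ and nonzero linear functionals $\xi_f$ on the fibers $\cQ_{x_f}$. The \emph{modification} $\cQ[\xi_1,\dots,\xi_t]$ is the sheaf of sections $\omega$ with $\xi_f\omega(x_f)=0$ for all $f$. It is a bundle of the same rank as $\cQ$ and of degree $\deg\cQ-t$.

The next lemma uses the standard obstruction to deforming a destabilizing subbundle; see \cite{LL} for a similar use with moving marked points. Related results on general maps between bundles on elliptic curves are in \cite{BR}.

\begin{Lemma}\label{lem:ss}
Let $\cQ$ be a quotient of a direct sum of line bundles $P_i$. If $t\ge h^0(\cQ\otimes P_i^{-1})$ for every $i$, then a general modification $\cE$ of $\cQ$ at $t$ points is semistable.
\end{Lemma}
\begin{IEEEproof}
Each general pair $(x_f,\xi_f)$ lowers the dimension of a nonzero space of sections by one. Hence $\mathrm{Hom}(P_i,\cE)=0$ for all $i$, and so $\mathrm{Hom}(\cQ,\cE)=0$.

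Suppose that the general $\cE$ is not semistable, and let $\cE_1$ be its maximal destabilizing subbundle. The bundle $\mathcal Hom(\cE/\cE_1,\cE_1)$ has positive degree. By (B1), there is a nonzero endomorphism
\[
\varphi:\cE\to\cE/\cE_1\to\cE_1\to\cE .
\]
Over a dense open set of parameters, the subbundles $\cE_1$ form a family \cite[Thm.~2.3.2]{HL}. Therefore the class in $H^1(\mathcal End\,\cE)$ of any first-order change of the parameters maps to zero in $H^1(\mathcal Hom(\cE_1,\cE/\cE_1))$. The canonical bundle of $\Gamma$ is trivial, so this class pairs to zero with $\varphi$ under Serre duality.

Choose a coordinate $z$ at $x_f$ and a local frame $e_1,\dots,e_r$ of $\cQ$ such that $\cE$ has the frame $\epsilon_1=ze_1$, $\epsilon_j=e_j$ for $j\ge2$. Moving $x_f$ replaces $ze_1$ by $(z+\tau)e_1$. Moving $\xi_f$ replaces $e_j$ by $e_j+\tau e_1$. The classes of these deformations are represented by the principal parts $z^{-1}\epsilon_1\otimes\epsilon_j^*$, for $j=1,\dots,r$. Their pairings with $\varphi$ are, up to a nonzero constant, the residues $\epsilon_j^*(\varphi\epsilon_1)(x_f)$.

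All these residues vanish, so $\varphi(e_1)=z^{-1}\varphi(\epsilon_1)$ is a regular section of $\cE$. This holds at every $x_f$. Thus $\varphi$ extends to a nonzero map $\cQ\to\cE$, a contradiction.
\end{IEEEproof}

In particular, a general modification of a trivial bundle satisfies
\begin{equation}\label{eq:triv}
\mu_-\big(\cO^{\oplus r}[\xi_1,\dots,\xi_t]\big)\ge-\max\{1,t/r\}.
\end{equation}
For $t<r$, this follows by adding $r-t$ further points and using (B3).

\section{Special Factors and Directions Leaving the Curve}\label{app:normal}
Fix non-isomorphic line bundles $L_1,L_2$ on $\Gamma$, of degrees $p,q$. Let the entries of $c(x)$ be a basis of $H^0(L_2)$. Sections are evaluated in local trivializations, whose choice only rescales the parameters.

We shall construct two families $y(x,\xi)$ of vectors of the form \eqref{eq:param}. In each, $x\in\Gamma$, and $\xi$ is a functional on the fiber at $x$ of a bundle $\cQ$ of rank $r$. The vector $y(x,\xi)$ is linear in $\xi$, so restricting linear forms to the family gives a map $V^*\to H^0(\cQ)$. Let $H$ be its image and $\cI$ its kernel.

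Take $y_f=y(x_f,\xi_f)$, and view $\omega\in H^J$ as an $r\times J$ matrix of sections. The tangent vectors obtained by varying $\xi_f$, $b_f$ and $x_f$ annihilate $\cI^J$. On $H^J$ they impose the conditions
\begin{gather}
\omega(x_f)b_f=0,\label{eq:O}\\
\xi_f\omega(x_f)=0,\qquad(\xi_f\omega b_f)'(x_f)=0.\label{eq:H}
\end{gather}
Here \eqref{eq:O} consists of $r$ conditions, and \eqref{eq:H} adds at most $J$ more. Say that $H$ \emph{carries $t$ points} if, for general data, \eqref{eq:O} for all $F$ indices and \eqref{eq:H} for $t$ of them have total rank $rF+Jt$. Block triangularity gives the following criterion.

\begin{Lemma}\label{lem:horace}
The format is $F$-independent if $H$ carries $F$ points and, for general data,
\begin{equation}\label{eq:N}
\dim\big((T_1+\dots+T_F)|_{\cI^J}\big)\ge F(D-r-J).
\end{equation}
\end{Lemma}

Both hypotheses are open conditions on an irreducible parameter space. They can therefore be verified at different special values of the parameters.

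To verify \eqref{eq:N}, choose a \emph{splitting} $J=\sum J_i$, $F=\sum F_i$. Put $F_i$ of the vectors $b_f$ in the $i$-th coordinate block, of size $J_i$. Since $y_f\otimes\CC^J$ annihilates $\cI^J$, the restriction of $T_f$ involves only the block containing $b_f$. So it suffices to treat a single block, with sizes $(J_0,F_0)$ and $F_0\ge1$. Within that block put
\[
\cE=\cO^{\oplus J_0}[b_1,\dots,b_{F_0}],\qquad \cE_f=(b_f^\perp\otimes\cO)[\,b_g:g\ne f\,].
\]
In both lemmas below, $F_0\ge1$ forces $J_0\ge2$. Pairing with $b_f$ then gives an exact sequence $0\to\cE_f\to\cE\to\cO(-x_f)\to0$.

\subsection{The one-sided family}
Let $L$ be a line bundle of degree $n$, with $\max\{p,q\}+2\le n\le I$. Let $\tilde a=(a,\alpha^0)$ be a general basis of $H^0(L)$, where $a$ consists of the first $p$ sections, and let $U$ be their span. For $\xi=(\lambda,\alpha^1,\gamma)$ put
\[
y(x,\xi)=\big(\lambda a(x)\otimes c(x),\ (\lambda\alpha^0(x),\alpha^1)\otimes c(x),\ a(x)\otimes\gamma\big).
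\]
By (B5),
\begin{equation}\label{eq:H1}
H=H^0(LL_2)\oplus H^0(L_2)^{I-n}\oplus U^{v},\qquad D-r-J=n+q-3 .
\end{equation}

\begin{Lemma}\label{lem:N1}
Let $q\ge3$. The one-sided family satisfies \eqref{eq:N} if there is a splitting with $F_i\le(q-1)(J_i-1)$ and $F_i+J_i+1\le n$ for all $i$.
\end{Lemma}
\begin{IEEEproof}
The space $\cI$ contains the bilinear forms on $\CC^n\times\CC^q$ that vanish on the curve $(\tilde a(x),c(x))$. These form $H^0(\cM_L\otimes L_2)$. For $\lambda_f=1$, the conditions imposed by $T_f$ on $J_0$-tuples of such forms are
\[
\omega(\cdot,c(x_f),b_f)=0,\qquad\omega(\tilde a(x_f),\cdot,b_f)=0 .
\]
The conditions of the first kind cut out $H^0(\cM_L\otimes\cE\otimes L_2)$.

Let $L_0=L(-x_1-\dots-x_{F_0})$, which has degree at least $J_0+1$. Evaluation at the $x_f$ and the snake lemma give
\[
0\to\cM_{L_0}\to\cM_L\to\textstyle\bigoplus_f\cO(-x_f)\to0 .
\]
Combining this with the maps $\cE\to\cO(-x_f)$ gives a surjection $\cM_L\otimes\cE\to\bigoplus_f\cO(-2x_f)$. Let $\cN$ be its kernel. The forms satisfying both kinds of conditions are exactly $H^0(\cN\otimes L_2)$, and
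\[
0\to\cM_{L_0}\otimes\cE\to\cN\to\textstyle\bigoplus_f\cE_f(-x_f)\to0 .
\]
Tensor with $L_2$. By (B2), (B4) and \eqref{eq:triv}, the two end terms have $\mu_-$ at least
\[
q-1-\frac1{J_0}-\max\Big\{1,\frac{F_0}{J_0}\Big\}\quad\text{and}\quad q-1-\max\Big\{1,\frac{F_0-1}{J_0-1}\Big\}.
\]
Both numbers are positive, so $h^1(\cN\otimes L_2)=0$. The rank of the conditions is therefore at least
\[
J_0\deg(\cM_L\otimes L_2)-\deg(\cN\otimes L_2)=F_0(n-1)+F_0(q-2).
\]
This is $F_0(n+q-3)$, as required.
\end{IEEEproof}

This subsection did not use $p\le q$. It also applies with the first and third modes exchanged.

\subsection{The two-sided family}
Let $p=q$ and $n\le\min\{u,v\}$, and let $a$ be a basis of $H^0(L_1)$. Choose general points $z_1,\dots,z_n$, put $\Delta=\sum z_i$, and let $\sigma$ be the section of $\cO(\Delta)$ that vanishes on $\Delta$. By (B1), there are $\alpha^0_i\in H^0(L_1(\Delta))$ and $\gamma^0_i\in H^0(L_2(\Delta))$ that are nonzero at $z_i$ and vanish at the other $z_j$. For $\xi=(\lambda,\alpha^1,\gamma^1)$ put
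\[
y(x,\xi)=\big(\lambda\sigma a\otimes c,\ (\lambda\alpha^0,\alpha^1)\otimes c,\ a\otimes(\lambda\gamma^0,\gamma^1)\big),
\]
with all sections evaluated at $x$. By (B5), the entries of $\sigma a\otimes c$ span the sections of $L_1L_2(\Delta)$ that vanish on $\Delta$. The entries of $\alpha^0\otimes c$ supply arbitrary values on $\Delta$. Hence
\begin{equation}\label{eq:H2}
H=H^0\big(L_1L_2(\Delta)\oplus L_2^{\oplus(u-n)}\oplus L_1^{\oplus(v-n)}\big),\qquad D-r-J=2n+2q-3 .
\end{equation}

\begin{Lemma}\label{lem:N2}
The two-sided family satisfies \eqref{eq:N} if there is a splitting with $F_i\le\min\{n,\lceil(q-\frac12)(J_i-1)\rceil\}$ for all $i$.
\end{Lemma}
\begin{IEEEproof}
Let $\cG_i$ be the modification of $L_2\oplus L_1$ at $z_i$ by the functional $(\alpha_i^0(z_i),\gamma_i^0(z_i))$. It contains neither summand. Since $L_1\not\cong L_2$, it has no line subbundle of degree at least $q$. So it is semistable of slope $q-\frac12$.

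Linear forms on the coordinates $e_i\otimes\CC^q$ and $\CC^p\otimes e_i$ in the last two summands of $V$ correspond to sections $\omega_i$ of $L_2\oplus L_1$. Suppose that $\omega_i\in H^0(\cG_i)$ for all $i\le n$. Then $\sum_i(\alpha_i^0,\gamma_i^0)\omega_i$ vanishes on $\Delta$, so a form on the first summand of $V$ cancels it. Thus a subspace of $\cI$, involving only these coordinates and the first summand, maps onto $\bigoplus_iH^0(\cG_i)$.

Specialize $x_f=z_f$ and $\lambda_f=1$ for $f\le F_0$, and consider $\omega_i\in H^0(\cG_i)^{J_0}$. Varying $\alpha$ and $\gamma$ in \eqref{eq:param} imposes $\omega_i(z_f)b_f=0$ for every $i\ne f$. Since $\sigma(z_f)=0$, varying $a$ and $c$ imposes $\omega_fb_f\equiv0$. None of these conditions involves the first summand of $V$, and they separate over $i$.

For $i>F_0$ the solutions form $H^0(\cG_i\otimes\cE)$, and for $i\le F_0$ they form $H^0(\cG_i\otimes\cE_i)$. The numbers $1$, $F_0/J_0$ and $(F_0-1)/(J_0-1)$ are all less than $q-\frac12$. So these bundles have $h^1=0$, by (B1), (B2) and \eqref{eq:triv}. The corresponding ranks are $2F_0$ and $(2q-1)+2(F_0-1)$. Summing over $i$ gives $F_0(2n+2q-3)$.
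\end{IEEEproof}

\section{Directions Along the Curve}\label{app:tang}
In this appendix $F\ge J$, and
\[
\rho=F/J,\qquad\theta=p-\rho,\qquad\cE=\cO^{\oplus J}[b_1,\dots,b_F].
\]
Let $\cG=\cQ[\xi_1,\dots,\xi_t]$. Conditions \eqref{eq:O} for all $f$, together with \eqref{eq:H} for $f\le t$, define exactly the subsheaf
\begin{equation}\label{eq:tensor}
\cG\otimes\cE\subset\cQ^{\oplus J}.
\end{equation}
Indeed, take frames adapted to $\xi_f$ and $b_f$, with $f\le t$. Both descriptions then say that the first row and column of $\omega$ vanish at $x_f$, and that their common entry vanishes twice. For $f>t$, both say that the first column vanishes. The subsheaf has colength $rF+Jt$.

\begin{Lemma}\label{lem:T1}
Let $\cQ=M\oplus L_2^{\oplus u'}\oplus L_1^{\oplus v'}$, where $M$ is a line bundle of degree $d>q$. Put
\[
\kappa=d-\rho+(q-\rho)u'+\theta v',\qquad
h=\begin{cases}d-p+(q-p)u'+v',&p<q,\\ d-q+\max\{u',v'\},&p=q.\end{cases}
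\]
Then $H^0(\cQ)$ carries $t\le F$ points whenever $\max\{t,h\}<\kappa$.
\end{Lemma}
\begin{IEEEproof}
We have $h^0(\cQ\otimes P^{-1})\le h$ for $P=M,L_1,L_2$. By Lemma~\ref{lem:ss}, a general modification at $\max\{t,h\}$ points is semistable. Its slope exceeds $\rho$, because $\kappa=\deg\cQ-\rho r$. By (B3), $\mu_-(\cG)>\rho$. Also $\mu_-(\cE)\ge-\rho$ by \eqref{eq:triv}. Hence $h^1(\cG\otimes\cE)=0$, and the conditions have rank $rF+Jt$.
\end{IEEEproof}

For later use, note that
\begin{equation}\label{eq:kh}
\kappa-h=\theta(1+u'+v')-\begin{cases}v',&p<q,\\ \max\{u',v'\},&p=q.\end{cases}
\end{equation}
This can be negative when $p<q$ and $\theta$ is small. The next lemma handles that range by a different choice of $U$.

\begin{Lemma}\label{lem:T2}
Let $p<q$, $0<\theta\le\frac12$, $k=q-p-1$ and $\beta=(1+\theta)/(1-\theta)$. Let $L_3\not\cong L_2$ have degree $p+1$, and let $U\subset H^0(L_3)$ be a general subspace of dimension $p$. If $v'<\beta u'$, then $H^0(L_2)^{u'}\oplus U^{v'}$ carries $t$ points for every $t\le\min\{F,ku'+v'\}$.
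\end{Lemma}
\begin{IEEEproof}
Put $w=\theta J=pJ-F$, and choose a general subspace $W\subset U^J$ of dimension $w$. The system $U$ has no base point, and $w\times J$ matrices of deficient rank have codimension $J-w+1\ge2$. So $W$ defines a subbundle $\cW=W\otimes L_3^{-1}$ of $\cO^{\oplus J}$. Let $\cR$ be the quotient, of rank $J-w$ and degree $(p+1)w$.

Sections of $\cR^\vee$ are constant vectors satisfying $pw$ general linear equations. By (B1) and $2w\le J$,
\[
h^0(\cR)=(p+1)w+\max\{0,J-pw\}\le pJ-w=F .
\]
Choose each $b_f$ to be a general functional on the fiber $\cR_{x_f}$. By Lemma~\ref{lem:ss}, the bundle $\bar\cE=\cR[b_1,\dots,b_F]=\cE/\cW$ is semistable. Therefore
\begin{equation}\label{eq:slope}
\mu_-(\bar\cE\otimes L_2)=q+\frac{(p+1)w-F}{J-w}=k+\beta .
\end{equation}

Write $t=t_0+t_1$ with $t_0\le ku'$ and $t_1\le v'$. For $t_0$ indices take $\xi_f=(\alpha_f,0)$. For the other $t_1$ take $\xi_f=(\alpha_f,e_{j(f)})$, with distinct $j(f)$. All $\alpha_f$ are general. Let $\cA_0$ be the modification of $\cO^{\oplus u'}$ by the first $t_0$ functionals $\alpha_f$, and let $\cA$ be its modification by all $t$ of them.

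Denote the unknowns by $\omega\in H^0(L_2)^{u'\times J}$ and $\psi_1,\dots,\psi_{v'}\in U^J$. The map $U^J\to H^0(\cR\otimes L_3)$ has kernel $H^0(\cW\otimes L_3)=W$, so its image has dimension $F$. The $F$ general functionals $b_f$ are independent on this image. Hence \eqref{eq:O} for $\psi_j$ says exactly that $\psi_j\in W$.

Consider one of the $t_1$ indices. The first equation in \eqref{eq:H} is $\alpha_f\omega(x_f)+\psi_{j(f)}(x_f)=0$. It has a solution $\psi_{j(f)}\in W$ precisely when $\alpha_f\omega(x_f)$ vanishes in $\cR\otimes L_2$, and the solution is unique. Given this equation, the derivative in \eqref{eq:H} is unchanged if the constant $b_f$ is replaced by a local section of $\cR^\vee$ through it. That section annihilates $\psi_{j(f)}$ identically. So the conditions at $x_f$ amount to requiring that the image of $\omega$ modulo $\cW$ lie locally in $\cA\otimes\bar\cE\otimes L_2$.

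At all other points, \eqref{eq:tensor} requires $\omega$ to lie locally in $\cA_0\otimes\cE\otimes L_2$. The whole solution space is thus $H^0(\cH)\oplus W^{v'-t_1}$, where $\cH$ fits in an exact sequence
\[
0\to\cA_0\otimes\cW\otimes L_2\to\cH\to\cA\otimes\bar\cE\otimes L_2\to0 .
\]
The right term has $h^1=0$ by \eqref{eq:triv} and \eqref{eq:slope}, since $\max\{1,t/u'\}<k+\beta$.

For the left term, (B3) and semicontinuity allow us to take $t_0=ku'$ and to use each coordinate functional $k$ times. The term is then a sum of line bundles $L_2L_3^{-1}(-\Sigma)$, where $\Sigma$ consists of $k$ general points. These have degree zero and are nontrivial; for $k=0$ this uses $L_3\not\cong L_2$. So the left term also has $h^1=0$.

It follows that $h^0(\cH)=\deg\cH=(qJ-F)u'-Jt_0-(J-w)t_1$. The solution space has dimension
\[
(qJ-F)u'+wv'-Jt=J(qu'+pv')-(u'+v')F-Jt .
\]
The conditions therefore have rank $(u'+v')F+Jt$.
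\end{IEEEproof}

We shall use two further observations. First, the number of points carried is additive over direct sums, as one sees by supporting each $\xi_f$ in one summand.

Second, carrying $t$ points is an open condition on the subspace $U\subset H^0(L)$ in \eqref{eq:H1}. Since $n\ge p+2$, both $L_1$ and $L_3$ embed in $L$, isomorphically near general points $x_f$. So we may specialize $U$ to $H^0(L_1)$, or to the subspace of Lemma~\ref{lem:T2}. The space of choices of $U$ is irreducible, so different summands may use different specializations.

\section{Proof of Theorem~\ref{thm:main}(b), Proposition~\ref{prop:finite} and Corollary~\ref{cor:cube}}\label{app:main}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
We use Lemma~\ref{lem:red}(ii) and rename $F+1$ as $F$. It suffices to prove $F$-independence when
\[
g:=F^\star-F\ge10q^2-1
\]
and one of the conditions $p=q$, $K\le I$, $F\le(p-1)J$ holds.

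Suppose first that $F\le J$, and take $b_f=e_f$. Then $\sum T_f$ splits over the $J$ copies of $V$. Every copy contains $y_1,\dots,y_F$. The $f$-th copy also contains the tangent space at $y_f$ to the cone of vectors $y$, which has dimension $I+K-1$. By \eqref{eq:conseq}, the other $F-1$ general vectors are independent modulo this space. The total dimension is $JF+F(I+K-2)=FD$. From now on $F>J$, so $1<\rho<p$.

\emph{Step 1: Surplus of samples.} Put $s=(q-\rho)u_F+\theta v_F-F$. We claim that
\begin{equation}\label{eq:slack}
s\ge9q^2 .
\end{equation}
With $\rho^\star=F^\star/J\le p$, inequality \eqref{eq:count} gives
\[
(q-\rho^\star)u_{F^\star}+(p-\rho^\star)v_{F^\star}\ge F^\star-q^2+1 .
\]
If $u,v\le F$, then $s\ge g-q^2+1$ follows at once. Otherwise $u_F+v_F\ge F$. Since $u_F\ge(F/F^\star)u_{F^\star}$ and $v_F\ge(F/F^\star)v_{F^\star}$, we get
\[
s\ge\frac F{F^\star}(F^\star-q^2+1)+\frac gJ(u_F+v_F)-F\ge g-q^2+1 .
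\]
This proves \eqref{eq:slack}.

By Lemma~\ref{lem:red}(iii), we may replace $u,v$ by $u_F,v_F$, and reduce $I,K$ accordingly. Thus $u,v\le F$. If $p=q$, assume $v\le u$ by symmetry. If the original format had $K\le I$, then $v\le u$ holds as well.

\emph{Step 2: Choice of a splitting.} Let $\mu\in\{p-1,q-1,q-\frac12\}$ and $\eta=\mu-\rho$. Suppose that $\eta\ell\ge3q^2$ for some $\ell\in\{u,v\}$. Put $m=\lceil2q/\eta\rceil$ and $n=qm$. Since $0<\eta<q$,
\begin{equation}\label{eq:n}
\eta n<3q^2,\qquad3q\le n\le\ell .
\end{equation}
Also $\eta J\ge3q$, because $\ell\le F\le qJ$.

Divide $J$ into $\lceil J/m\rceil$ parts $J_i\le m$. The number of parts is less than $\eta J/(2q)+1\le\eta J/q$. Hence
\[
\sum_i\lceil\mu(J_i-1)\rceil\ge\mu(J-\eta J/q)\ge(\mu-\eta)J=F .
\]
So there is a splitting with $F_i\le\lceil\mu(J_i-1)\rceil\le n$. If $\mu\le q-1$, then also $F_i+J_i+1\le(q-1)(m-1)+m+1\le n$.

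Condition \eqref{eq:N} therefore holds in each of the following situations:
\begin{itemize}
\item $p=q$ and $(\mu,\ell)=(q-\frac12,v)$, by Lemma~\ref{lem:N2};
\item $(\mu,\ell)=(q-1,u)$, by Lemma~\ref{lem:N1};
\item $(\mu,\ell)=(p-1,v)$, by Lemma~\ref{lem:N1} with the modes exchanged.
\end{itemize}
In the last two, $\mu>\rho>1$ gives $q\ge3$ and $p\ge3$, respectively.

\emph{Step 3: The three cases.} By Lemma~\ref{lem:horace}, it remains to show that one of these situations occurs, and that the corresponding $H$ carries $F$ points.

\textbf{Case 1: $p=q$ and $(\theta-\frac12)v\ge3q^2$.} Use the two-sided family, with $\eta=\theta-\frac12$. For the space \eqref{eq:H2}, Lemma~\ref{lem:T1} has $h=q+u\le F+q$. By \eqref{eq:slack} and \eqref{eq:n},
\[
\kappa=F+s-2\eta n+2q-\rho>F+q .
\]
So $H$ carries $F$ points.

\textbf{Case 2: $\theta\ge1$, and Case 1 does not apply.} If $p=q$, then $F\ge u$ gives
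\[
s\le(\theta-1)u+\theta v\le(q-1-\rho)u+2(\theta-\tfrac12)v .
\]
If $p<q$, then $F\ge v$ and $q-\rho\ge2$ give
\[
s\le(q-\rho)u+(\theta-1)v\le2(q-1-\rho)u+(p-1-\rho)v .
\]
In both cases, \eqref{eq:slack} implies $(q-1-\rho)u\ge3q^2$ or $(p-1-\rho)v\ge3q^2$.

Use the one-sided family in the corresponding mode. Specialize $U$ to $H^0(L_1)$, or to $H^0(L_2)$ if the modes were exchanged. In Lemma~\ref{lem:T1} we have $\kappa\ge F+s-\eta n>F$. Also $\kappa>h$, by \eqref{eq:kh} and $\theta\ge1$. So $H$ carries $F$ points.

\textbf{Case 3: $\theta<1$.} If $p=q$, then $s\le(\theta-1)u+\theta v\le(2\theta-1)v$, and Case 1 applies. So let $p<q$. Since $F>(p-1)J$, the hypothesis of the theorem gives $v\le u$.

Put $\eta=q-1-\rho\ge\theta$. Then $s\le\eta u+\theta v\le2\eta u$, so Step 2 applies to the one-sided family. Let $u_1=I-n$ and $v_1=\min\{v,u_1\}\ge v-n$. By Lemma~\ref{lem:red}(iii), we may replace $v$ by $v_1$; this does not affect Lemma~\ref{lem:N1}. We have
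\[
\kappa_0:=n+q-\rho+(q-\rho)u_1+\theta v_1\ge F+s-2\eta n>F+2 .
\]
If $(1-\theta)v_1\le\theta u_1$, then Lemma~\ref{lem:T1} and \eqref{eq:kh} finish the proof, with $U=H^0(L_1)$.

Otherwise $\theta<\frac12$, because $v_1\le u_1$. Take $k,\beta$ as in Lemma~\ref{lem:T2}. Put $\nu(0)=0$ and $\nu(j)=\min\{v_1,\lceil\beta j\rceil-1\}$ for $j\ge1$. Let $j$ be the least nonnegative integer such that
\begin{equation}\label{eq:j}
(1-\theta)(v_1-\nu(j))\le\theta(u_1-j).
\end{equation}
Since $\beta>1$, we have $\nu(u_1)=v_1$, so $1\le j\le u_1$. Minimality gives $\nu(j-1)<v_1$, and hence $v_1\ge\beta(j-1)$. Therefore
\[
\beta(j-1)\le\nu(j)<\beta j .
\]
Put $t=kj+\nu(j)$. Since $q-\rho=k+1+\theta$,
\[
(q-\rho)j+\theta\nu(j)=t+(1+\theta)j-(1-\theta)\nu(j)\le t+1+\theta<t+2 .
\]
Split the summand $H^0(L_2)^{j}\oplus U^{\nu(j)}$ off the space \eqref{eq:H1}. By Lemma~\ref{lem:T2}, it carries $\min\{F,t\}$ points. For the complementary summand, specialize $U$ to $H^0(L_1)$. In Lemma~\ref{lem:T1} it has $\kappa>\kappa_0-t-2>F-t$, and $\kappa>h$ by \eqref{eq:kh} and \eqref{eq:j}. So it carries $\max\{0,F-t\}$ points. By additivity, $H$ carries $F$ points.
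\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:finite}]
Use the two-sided family with $F+1$ terms. Lemma~\ref{lem:N2} gives \eqref{eq:N}. In Lemma~\ref{lem:T1} we have $h=\max\{I,K\}\le F+1$, and the inequality in the proposition is equivalent to $F+1<\kappa$. Now apply Lemmas~\ref{lem:horace} and~\ref{lem:red}(ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cube}]
Here $N=I^2-uv\ge4I-4\ge D$, so $\min\{pJ,\lfloor JN/D\rfloor\}\ge I$. This gives the formula for $F^\star$, and Theorem~\ref{thm:main} gives the two bounds.

If $q>3p$, discard frontal slabs until $q=3p$. Then $N=4pI-3p^2\ge3pI$, so $F^\star=pI$ both before and after. We may therefore assume $q\le3p$. The gap is then at most $\min\{90p^2,3I\}\le17p\sqrt I$, while $N\ge pI$ gives $F^\star\ge\lfloor pI/3\rfloor$.
\end{IEEEproof}

\end{document}
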